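# The size of first-order equilibrium refinements in bimatrix games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local correlated equilibria, introduced by Ahunbay, impose one incentive constraint for each member of a family of vector fields on the mixed-strategy profiles. In matching pennies, a few affine fields exclude everything but the Nash equilibrium. We determine how large a family of tangent fields, fixed before the payoffs are known, must be to have a similar effect in all $n\times n$ games with payoffs in $[0,1]$. For $n^{-1/20}\le\epsilon\le1/8$, forcing every exact local correlated equilibrium to have expected Nash gap at most $\epsilon$ takes $n^{\Theta(\log n/\epsilon)}$ fields. If infinite families are allowed, it takes a span of dimension $n^{\Theta(\log n/\sqrt\epsilon)}$. The lower bounds are unconditional, and hold already for zero-sum games and for identical-interest games.

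We then turn to price of anarchy analysis. Certifying the worst Nash welfare of every game up to a fixed additive error $\gamma\le1/4$ takes $2^{\Theta(n)}$ fields. Every family of subexponential dimension fails on some potential game, in which gradient ascent with a small common step size reaches welfare $1-\gamma$ from every start, while a local correlated equilibrium has welfare at most $\gamma$.

## 1 Introduction

This paper asks how many incentive constraints lie between correlated and Nash equilibrium. Let $X$ be the set of mixed-strategy profiles of a two-player game, and let $F$ be a family of vector fields tangent to $X$. Following Ahunbay [Ahu24], a distribution $\sigma$ on $X$ is a *local correlated equilibrium* (local CE) with respect to $F$ if
$$\sum_i\mathbb E_{x\sim\sigma}\langle f_i(x),\nabla_iu_i(x)\rangle\le0\qquad\forall f\in F.$$
Coarse correlated, correlated and semicoarse [AB25] equilibria all arise from families which depend only on the number of actions. Three features of [Ahu24] suggest asking what larger families of this kind can achieve.

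**Excluding cycles.** Ahunbay shows that affine fields leave only the Nash equilibrium in matching pennies and in Jordan's three-player variant. One may hope that a moderately larger family excludes play far from equilibrium in every game.

**Local versus stationary equilibrium.** Ahunbay's second notion, *stationary* CE, projects the utility gradients onto the tangent cone and imposes equalities. He proves that in every bimatrix game, the exact stationary CE for tangent affine fields are supported on Nash equilibria. Thus $O(n^2)$ constraints suffice for that notion, and the question is what the corresponding number is for local CE.

**Counting the "missing inequalities".** Gradient ascent satisfies a local CE constraint for every suitably regular tangent gradient field. Ahunbay proposes to select a manageable family of constraints and prove performance bounds by duality. The reach of this method depends on how large that family must be.

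### 1.1 Our results & contributions

All games are $n\times n$ with payoffs in $[0,1]$, and $F$ is always fixed before the game. Its *size* is $|F|$, and its *dimension* is that of its linear span. The *gap* of a profile is the largest gain from a unilateral deviation. We call $F$ **$\epsilon$-collapsing** for a class of games if every exact local CE of every game in the class has expected gap at most $\epsilon$.

**Theorem 1.1.** *Let $n$ be sufficiently large and $n^{-1/20}\le\epsilon\le1/8$. Consider either all games, or zero-sum games, or identical-interest games. Among the families of tangent fields which are $\epsilon$-collapsing for this class,*

1. *the least size is $n^{\Theta(\log n/\epsilon)}$, and*
2. *the least dimension is $n^{\Theta(\log n/\sqrt\epsilon)}$.*

*The implied constants are absolute.*

In the same range of $\epsilon$, it follows that tangent polynomial fields become $\epsilon$-collapsing at degree $\Theta(\log n/\sqrt\epsilon)$. No other choice of fields improves on their dimension by more than a constant factor in the exponent. The second upper bound uses semidefinite constraints, so the move from linear to semidefinite constraints suggested in [Ahu24] does reduce the exponent.

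For welfare guarantees the answer is exponential. Here welfare is the average of the two payoffs.

**Theorem** (5.2, 5.4). *Fix $\gamma\in(0,1/4]$ and let $n$ be sufficiently large. There is a family of size $2^{O(n)}$ for which, in every game, every exact local CE has welfare at least the worst Nash welfare minus $\gamma$. Conversely, for some $c=c(\gamma)>0$ and every family of dimension at most $2^{cn}$, there is a potential game whose Nash equilibria all have welfare at least $1-\gamma$, and which has a local CE of expected welfare at most $\gamma$.*

Uniqueness of equilibrium does not remove the obstruction.

**Theorem** (5.3). *For some $c>0$, all large $n$ and every family of dimension at most $2^{c\sqrt n}$, there is an identical-interest game with a unique Nash equilibrium, which is strict, and a local CE which never plays the equilibrium action.*

These results have three limitations. The upper bounds concern exact local CE, and are not efficient algorithms. The hard games are special: those for Theorem 1.1 are degenerate, and those in Section 5 use very small payoff differences. Finally, the bound $2^{\Omega(\sqrt n)}$ does not match our upper bound of $2^{O(n)}$.

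### 1.2 Technical summary & overview

The upper bounds in Theorem 1.1 use fields which move towards each action at a rate growing rapidly with its regret. Taking this rate to be a power gives the size bound. Taking it to be a squared Chebyshev polynomial gives the dimension bound.

For the lower bounds, player 1 plays a safe action, while player 2 mixes over $k$ actions indexed by a word $y$. Player 1 also has many random alternatives, each of which is rarely profitable. By duality, a collapsing family must put substantial weight on an alternative when it alone is profitable. As the alternatives are many, a typical one must receive very little weight when it is unprofitable.

We show that a small family cannot do both. In the dimension bound, the average weight on a random alternative is nearly a low-degree polynomial in its payoff, and such a polynomial cannot grow fast enough. The difficulty is that the fields may vary over arbitrarily many scales, so that additive approximations say nothing. We therefore first select the words on which the dual inequalities hold pointwise. We then reweight these words so that the maximum of every relevant function is comparable to its mean.

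| Step | Location |
|---|---|
| Collapsing families | Proposition 3.1 |
| Reduction to one random alternative | Lemma 4.2 to Proposition 4.4 |
| Lower bound on size | Proposition 4.5 |
| Lower bound on dimension | Proposition 4.8 |
| Welfare & uniqueness | Theorems 5.2 to 5.4 |

### 1.3 Related work

Local CE with tangent fields are closely related to the expected variational inequalities of Zhang et al. [Z+25]. They give polynomial-time algorithms for affine deviations, and prove PPAD-hardness already for a single quadratic deviation. Since small families can be intractable, hardness of Nash equilibrium gives no bound on the size of $F$. The deviations controlled by gradient ascent are studied in [Ahu24, AB25, C+25, SFJ26]. We know of no earlier superpolynomial lower bound on the size or dimension of an arbitrary collapsing family.

Approximate equilibria can be found in time $n^{O(\log n/\epsilon^2)}$ [LMM03], and conditional lower bounds on the running time appear in [Rub16, Gol26]. The closest unconditional results are sum-of-squares lower bounds for Nash equilibrium [HNW16, KM18], and lower bounds for linear and semidefinite relaxations of constraint satisfaction problems [KMR17, LRS15, KL26]. These exploit the failure of a relaxation to describe probability distributions. In our setting $\sigma$ must be a true distribution, and the cone generated by $F$ need not have a short semidefinite description.

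Several of our tools are borrowed. The fields of Section 3 are variants of the Brown–von Neumann dynamics [BvN50]. Passing from low rank to low degree follows Razborov [Raz03] and Sherstov [She11], and the polynomial estimates follow the small-error analysis of [BCWZ99]. The reweighting is a form of the transform of Barthe [Bar98] and Forster [For02], applied to a dense subspace as in [DKT21]. Razborov and Sherstov [RS10] combined Forster's method with pattern matrices to bound sign-rank. Proposition 4.5 is in the spirit of the junta approximations of [KMR17], and the games in Section 5 adapt the construction of [CS08].

## 2 Preliminaries & Families of Deviations

Let $X=\Delta_n\times\Delta_n$, and extend the payoffs $u_1,u_2$ bilinearly to $X$. A game is **zero-sum** if $u_2=1-u_1$, and has **identical interests** if $u_2=u_1$. We write
$$r_{ia}(x)=u_i(a,x_{-i})-u_i(x),\qquad \mathrm{gap}(x)=\max_{i,a}r_{ia}(x),\qquad W=\frac{u_1+u_2}2.$$

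**Definition 1.** A field $f:X\to\mathbb R^{2n}$ is **tangent** if $\sum_af_{ia}(x)=0$ for each $i$, and $f_{ia}(x)\ge0$ whenever $x_{ia}=0$. Its regret is
$$R_f(x)=\sum_i\langle f_i(x),\nabla_iu_i(x)\rangle=\sum_{i,a}f_{ia}(x)\,r_{ia}(x).$$
A **family** is a set $F$ of bounded Borel tangent fields. A distribution $\sigma$ on $X$ is a **local CE** for $F$ if $\mathbb E_\sigma R_f\le0$ for all $f\in F$.

The constraints extend to finite conical combinations of members of $F$. A field specified for only one player is zero for the other. The definition in [Ahu24] also admits non-tangent fields, which it projects onto the tangent cone. Since we do not require continuity, our lower bounds cover these too, with dimension measured after projection.

**Remark.** Tangent fields capture all constraints which are linear in the payoffs and valid at Nash equilibria. Suppose that $\phi(x;u)$ is linear in the real payoff matrices $u$, and non-positive whenever $x$ is a Nash equilibrium of $u$. By Farkas' lemma, $\phi(x;u)=\sum_{i,a}\lambda_{ia}(x)r_{ia}(x)$ with $\lambda\ge0$ independent of $u$. This is $R_f$ for the tangent field $f_i=\sum_a\lambda_{ia}(e_a-x_i)$.

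We use three classical facts.

* **Auerbach's lemma.** A finite-dimensional normed space has a basis of unit vectors in which every coefficient of a vector $v$ has absolute value at most $\|v\|$.
* **V. A. Markov's inequality** (weak form, see [BE95]). If $\deg Q\le D$ and $|Q|\le1$ on $[0,k]$, then $|Q^{(h)}|\le(2D^2/k)^h/h!$ on $[0,k]$.
* **Coppersmith–Rivlin** [CR92]. There are absolute constants $C_1,C_2$ such that, if $\deg Q\le D\le k$ and $|Q|\le1$ on $\{0,\dots,k\}$, then $|Q|\le C_1e^{C_2D^2/k}$ on $[0,k]$.

## 3 Collapsing Families of Polynomial Fields

Consider the families
$$F^{\rm mon}_d=\{M(x)(e_a-x_i)\},\qquad F^{\rm sq}_d=\{p(x)^2(e_a-x_i)\}.$$
Here $i$ and $a$ range over players and actions, $M$ over monomials of degree $d$ in each of $x_1$ and $x_2$, and $p$ over polynomials of degree at most $2d$. We have $|F_d^{\rm mon}|\le2n^{2d+1}$ and $\dim F^{\rm sq}_d\le2n(2n+1)^{4d}$. The constraints of $F_d^{\rm sq}$ say that the $2n$ quadratic forms $p\mapsto\mathbb E_\sigma[p^2r_{ia}]$ are negative semidefinite.

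**Proposition 3.1.** *Let $0<\epsilon\le1$. Then $F_d^{\rm mon}$ is $\epsilon$-collapsing for all games when $d\ge4\ln(4n/\epsilon)/\epsilon$, and so is $F_d^{\rm sq}$ when $d\ge\ln(16n/\epsilon)/\sqrt\epsilon$.*

*Proof.* Suppose that $\varphi:[-1,1]\to\mathbb R_+$ is at most $\epsilon/(4n)$ on $[-1,0]$ and at least $1$ on $[\epsilon/2,1]$. Put $f_i=\sum_a\varphi(r_{ia})(e_a-x_i)$, so that $R_f=\sum_{i,a}\varphi(r_{ia})r_{ia}$. The negative terms sum to at least $-\epsilon/2$. If the gap is at least $\epsilon/2$, then some term is at least the gap. Hence $R_f\ge\mathrm{gap}-\epsilon$ everywhere, and it suffices to choose $\varphi$ so that $f$ lies in the cone of the family.

For $F^{\rm mon}_d$, take $\varphi(s)=\frac\epsilon{4n}(1+s)^d$. It satisfies the requirements since $\ln(1+\epsilon/2)\ge\epsilon/4$. Moreover,
$$1+r_{1a}(x)=\sum_{b,c}x_{1b}x_{2c}\big(1+u_1(a,c)-u_1(b,c)\big)$$
has non-negative coefficients, and likewise for player 2.

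For $F^{\rm sq}_d$, take $\varphi(s)=\frac\epsilon{4n}T_d(1+2s)^2$, where $T_d$ is the Chebyshev polynomial. We have $|T_d|\le1$ on $[-1,1]$. On $[1+\epsilon,\infty)$ we have $T_d\ge\frac12(1+\sqrt\epsilon)^d\ge\frac12e^{d\sqrt\epsilon/2}$. ∎

## 4 Lower Bounds for Arbitrary Families

We now show that neither exponent can be improved.

**Theorem 4.1.** *There is $c>0$ such that the following holds for all large $n$ and all $n^{-1/20}\le\epsilon\le1/4$. Suppose that*
$$|F|\le n^{c\ln n/\epsilon}\qquad\text{or}\qquad\dim F\le n^{c\ln n/\sqrt\epsilon}.$$
*Then some zero-sum game, and some identical-interest game, has a local CE for $F$ under which the gap is at least $\epsilon$ with probability at least $0.99$.*

### 4.1 The games & their dual certificates

Throughout this section $n$ is sufficiently large, and
$$h=\Big\lfloor\frac{\ln n}{10}\Big\rfloor,\quad t=40h,\quad k=\Big\lfloor\frac t\epsilon\Big\rfloor,\quad q=\frac{2t}k,\quad B=\Big\lfloor\frac nk\Big\rfloor,\quad m=\Big\lfloor\frac{e^{10h}}2\Big\rfloor.$$
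Thus $4t\le k\le4n^{1/20}\ln n=o(e^h)$, while $1/k\le q\le1/2$ and $m\le n/2$.

Write $\beta_s=\Pr[\mathrm{Bin}(k,q)=s]$. Then
$$\sum_{s\le t}\beta_s\le e^{-10h},\qquad\beta_0\ge n^{-12},\qquad\beta_s\ge\frac{3^{-h}}{k+1}\quad(2t\le s<2t+h).\tag{1}$$
The first estimate is Chernoff's bound, and the second follows from $1-q\ge4^{-q}$. For the third, $2t$ is a mode, and $\beta_{s+1}/\beta_s=\frac{k-s}{k-2t}\cdot\frac{2t}{s+1}\ge\frac13$ for $2t\le s<3t$.

A **word** is an element $y\in\Omega=[B]^k$, and $\mathbb E_y$ denotes the uniform average over $\Omega$. A **table** is an array $z\in\{0,1\}^{k\times B}$. A random table has independent Bernoulli$(q)$ entries. We write $z[y]=(z(j,y_j))_{j\in[k]}$, and $|z[y]|$ for its number of ones.

Tables $Z=(z_1,\dots,z_m)$ define a game as follows. The rows include $0,1,\dots,m$, and the columns include the pairs $(j,c)\in[k]\times[B]$. Set
$$u_1(0,\cdot)=1-t/k,\qquad u_1(a,(j,c))=1-z_a(j,c)\quad(a\in[m]).$$
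The other rows copy row $0$, and the remaining entries are $0$. Let $u_2$ be either $u_1$ or $1-u_1$.

We use only the profiles $x^y=\big(e_0,\frac1k\sum_je_{(j,y_j)}\big)$. At these, player 2 is indifferent between all columns. For either choice of $u_2$, we therefore have
$$R_f(x^y)=\sum_{a=1}^mf_{1a}(x^y)\,\frac{t-|z_a[y]|}k.\tag{2}$$
By tangency, the functions $y\mapsto f_{1a}(x^y)$ with $f\in F$ and $a\in[m]$ are non-negative. Let $\mathcal K$ be the cone generated by these functions and the constant $1$, and let $V$ be its span. Neither depends on $Z$.

**Lemma 4.2.** *Suppose that no $Z$ admits a local CE supported on the profiles $x^y$ with $\Pr[\mathrm{gap}\ge\epsilon]\ge0.99$. Then there are $Y\subseteq\Omega$ with $|Y|\ge|\Omega|/4$, and a function $\lambda_z\in\mathcal K$ for each table $z$, such that for every $y\in Y$:*

* *(a) $\lambda_z(y)\ge1/100$ if $|z[y]|=0$;*
* *(b) $\lambda_z(y)\le k$ if $|z[y]|>t$;*
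* *(c) $\mathbb E_z\big[\lambda_z(y)\,\mathbb I[|z[y]|>t]\big]\le4k/m$.*

*Proof.* Fix $Z$, and let $\iota(y)=\mathbb I[\mathrm{gap}(x^y)\ge\epsilon]$. We claim that some $f$ in the cone of $F$ satisfies
$$R_f(x^y)>\iota(y)-0.99\qquad\forall y\in\Omega.\tag{3}$$
Otherwise, a hyperplane separates the cone of vectors $(R_f(x^y))_y$ from the open set $\{v\in\mathbb R^\Omega:v>\iota-0.99\}$. The latter set is upward closed, so the normal vector can be scaled to a distribution $\sigma$. Separation gives $\mathbb E_\sigma R_f\le0$ for all $f\in F$, and $\mathbb E_\sigma\iota\ge0.99$. This contradicts the assumption.

Choose such an $f$ for each $Z$. Write $\lambda_{Z,a}(y)=f_{1a}(x^y)$ and $s_a=|z_a[y]|$. Let $\mathcal E_a$ be the event that $s_b\ge t$ for all $b\ne a$, which does not depend on $z_a$.

If $\mathcal E_a$ holds and $s_a=0$, then the gap is $t/k\ge\epsilon$, and (2) and (3) give $\lambda_{Z,a}(y)\ge1/100$. Moreover, for all $Z$ and $y$,
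$$\sum_a\lambda_{Z,a}(y)\,\mathbb I[s_a>t]\,\mathbb I[\mathcal E_a]\le k.\tag{4}$$
Indeed, if some term is non-zero then every $s_b\ge t$, and the sum is at most $-kR_f(x^y)\le k$.

Now draw $a\in[m]$ uniformly and the tables $Z_{-a}$ independently at random, and put
$$\xi(y)=\mathbb I[\mathcal E_a]\cdot\mathbb E_{z_a}\big[\lambda_{Z,a}(y)\,\mathbb I[s_a>t]\big].$$
By (4), $\mathbb E\,\xi(y)\le k/m$, so $\xi(y)>4k/m$ with probability at most $1/4$. By (1), $\mathcal E_a$ fails with probability at most $me^{-10h}\le1/2$. Hence, for some choice of $(a,Z_{-a})$, at least a quarter of the words satisfy both $\mathcal E_a$ and $\xi(y)\le4k/m$. Let $Y$ be this set of words, and let $\lambda_z=\lambda_{Z,a}$ with $z_a=z$. Property (b) follows from (4). ∎

### 4.2 Reweighting

The conclusions of Lemma 4.2 hold at each word of $Y$ separately. We are therefore free to weight these words as we wish. The next lemma is the version of the Barthe–Forster transform that we need.

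**Lemma 4.3.** *Let $V$ be a space of functions on a finite set $\Omega$ which contains the constants and has dimension at most $N$. For every non-empty $Y\subseteq\Omega$, there is a non-zero $w:\Omega\to\mathbb R_+$, vanishing outside $Y$, such that*
$$\|wv\|_\infty\le2N\frac{|\Omega|}{|Y|}\,\mathbb E_y|wv|\qquad\forall v\in V.$$

*Proof.* Choose a non-empty $S\subseteq Y$ maximising $\rho=|S|/\dim(V|_S)$. Then $\rho\ge|Y|/N$. Let $d=\dim(V|_S)$, and let $\phi_y\in\mathbb R^d$ list the values at $y$ of a basis of $V|_S$. By maximality, any collection of more than $(i-1)\rho$ of these vectors has rank at least $i$. For $\tau\in\mathbb R^S$, put
$$A=\sum_{y\in S}e^{\tau_y}\phi_y\phi_y^T,\qquad\Psi(\tau)=\ln\det A-\frac1\rho\sum_{y\in S}\tau_y.$$

We show that $\Psi$ is bounded below. Sort the coordinates as $\tau_{(1)}\ge\tau_{(2)}\ge\cdots$, and select a basis $I$ of the vectors $\phi_y$ greedily in this order. Its $i$-th element appears at position at most $\lfloor(i-1)\rho\rfloor+1$. The corresponding coordinate is thus at least the average of $\theta\mapsto\tau_{(\lfloor\theta\rfloor+1)}$ over $[(i-1)\rho,i\rho)$. Summing over $i$ gives $\sum_{y\in I}\tau_y\ge\frac1\rho\sum_{y\in S}\tau_y$. By the Cauchy–Binet formula, $\Psi(\tau)\ge2\ln|\det(\phi_y)_{y\in I}|$, and there are only finitely many bases.

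A smooth function which is bounded below has points with arbitrarily small gradient. Since $\partial\Psi/\partial\tau_y=e^{\tau_y}\phi_y^TA^{-1}\phi_y-1/\rho$, we may choose $\tau$ with $e^{\tau_y}\phi_y^TA^{-1}\phi_y\le2/\rho$ for all $y\in S$. Let $w=e^{\tau/2}$ on $S$, and $w=0$ elsewhere. If $v(y)=\langle\alpha,\phi_y\rangle$ on $S$, then by Cauchy–Schwarz,
$$\|wv\|_\infty^2\le\frac2\rho\,\alpha^TA\alpha=\frac2\rho\sum_y(wv)^2\le\frac{2N}{|Y|}\,\|wv\|_\infty\sum_y|wv|.\qquad∎$$

For the rest of Section 4, assume the hypothesis of Lemma 4.2, and let $N\ge\dim V$. Lemma 4.3 provides a weight $w$, supported on $Y$ and independent of $z$, with
$$\|w\lambda\|_\infty\le8N\,\mathbb E_y[w\lambda]\qquad\forall\lambda\in\mathcal K.\tag{5}$$

**Definition 2.** For $\lambda\in\mathcal K$, a table $z$ and $s\in\{0,\dots,k\}$, let
$$P(s)=P_{\lambda,z}(s)=\beta_s^{-1}\,\mathbb E_y\big[w(y)\lambda(y)\,\mathbb I[|z[y]|=s]\big].$$
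The table $z$ is **good** if, for every $\lambda\in\mathcal K$,
$$P(0)\le e^{8h}k\sum_{s>t}\beta_sP(s)+e^{-3h}\sum_{s>t}P(s).\tag{6}$$

Note that (6) is linear in $\lambda$, and that $\sum_s\beta_sP(s)=\mathbb E_y[w\lambda]$.

**Proposition 4.4.** *A random table fails to be good with probability greater than $\beta_0/2$.*

*Proof.* Suppose not, and let $\bar w=\mathbb E_yw>0$. Apply (6) with $\lambda=\lambda_z$, multiply by $\mathbb I[z\text{ is good}]$, and take the expectation over $z$.

For each $y$, the probability that $z$ is good and $|z[y]|=0$ is at least $\beta_0/2$. By (a), the left-hand side is thus at least $\bar w/200$. By (c), $\mathbb E_z\sum_{s>t}\beta_sP(s)\le4k\bar w/m$. By (b), $\mathbb E_zP(s)\le k\bar w$ for each $s>t$. Therefore
$$\frac1{200}\le\frac{4e^{8h}k^2}m+e^{-3h}k^2\le17k^2e^{-2h},$$
which is impossible since $k=o(e^h)$. ∎

It remains to show that, for a small family, almost all tables are good.

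### 4.3 Families of small size

**Proposition 4.5.** *Let $D=\lfloor k/40\rfloor$. If $\mathcal K$ is generated by at most $N\le n^{D/2-13}$ functions, then a random table is good with probability at least $1-\beta_0/2$.*

*Proof.* By linearity, it suffices to verify (6) for each generator $\lambda$ with $w\lambda\ne0$. Let $\mu$ be the distribution on $\Omega$ proportional to $w\lambda$. By (5), $\mu(y)\le8N/|\Omega|$ for every $y$. Put
$$H_s(z)=\mu\{y:|z[y]|\le s\},\qquad\pi_s=\Pr[\mathrm{Bin}(k-D,q)\le s],\qquad L=\lceil n^{1/4}\rceil.$$

The moment $\mathbb E_zH_s^L$ is the probability that $L$ independent words from $\mu$ all satisfy $|z[y]|\le s$. Reveal these words one at a time, along with the entries of $z$ they select. The probability that a new word selects at least $D$ entries already revealed is at most
$$8N(kL/B)^D\le8Nn^{-D/2}\le\beta_0.$$
Otherwise, it selects at least $k-D$ fresh independent entries. Hence $\mathbb E_zH_s^L\le(\pi_s+\beta_0)^L$, and $H_s\le2(\pi_s+\beta_0)$ except with probability $2^{-L}$.

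Since $qD\le2h$, we have $\pi_0=\beta_0(1-q)^{-D}\le e^{3h}\beta_0$. Since $(k-D)q\ge1.95t$, Chernoff's bound gives $\pi_t+\beta_0\le1/4$. Thus, except with probability $2N2^{-L}$, every generator has $H_0\le4e^{3h}\beta_0$ and $H_t\le1/2$. In that case
$$P(0)\le4e^{3h}\,\mathbb E_y[w\lambda]\le8e^{3h}\sum_{s>t}\beta_sP(s),$$
which implies (6). Finally, $\ln N\le k\ln n=o(L)$, so $2N2^{-L}\le\beta_0/2$. ∎

### 4.4 Families of small dimension

When only the dimension is bounded, there is no union bound over generators. We show instead that $P$ is close to a polynomial. The first lemma explains why this suffices.

**Lemma 4.6.** *There is an absolute $c_1\in(0,1]$ with the following property. Let $P:\{0,\dots,k\}\to\mathbb R_+$ have maximum $M$. If a polynomial $Q$ of degree at most $D\le c_1\sqrt{kh}$ satisfies $|P-Q|\le e^{-12h}M$ on $\{0,\dots,k\}$, then $P$ satisfies (6).*

*Proof.* By the Coppersmith–Rivlin theorem, $|Q|\le2C_1e^{C_2c_1^2h}M$ on $[0,k]$. Interpolate $Q$ at the $h$ nodes $2t,\dots,2t+h-1$, and fix $s\in\{0,\dots,t\}$. Each node is within distance $3t$ of $s$. By V. A. Markov's inequality, the interpolation error at $s$ is at most
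$$\frac{(3t)^h}{h!}\max_{[0,k]}|Q^{(h)}|\le\frac{(6tD^2/k)^h}{(h!)^2}\max_{[0,k]}|Q|\le(240e^2c_1^2)^h\cdot2C_1e^{C_2c_1^2h}M.$$
We choose $c_1$ so that this is at most $e^{-4h}M$.

The absolute values of the Lagrange coefficients at $s$ sum to at most
$$\sum_{i=0}^{h-1}\frac{(3t)^{h-1}}{i!\,(h-1-i)!}=\frac{(6t)^{h-1}}{(h-1)!}\le(240e)^h\le e^{6.5h}.$$
By (1), the value of $P$ at each node is at most $3^h(k+1)\sum_{s'>t}\beta_{s'}P(s')$. Combining these bounds with $|P-Q|\le e^{-12h}M$ gives
$$\max_{s\le t}P(s)\le e^{7.6h}(k+1)\sum_{s>t}\beta_sP(s)+3e^{-4h}M.$$
Substituting $M\le\max_{s\le t}P(s)+\sum_{s>t}P(s)$ and rearranging yields (6) for large $h$. ∎

The second lemma holds for arbitrary $k$, $B$ and $q$.

**Lemma 4.7.** *Let $\psi:\{0,1\}\to\mathbb R$ have mean zero and variance $\nu$ under Bernoulli$(q)$. For $S\subseteq[k]$, put $\psi_S(\zeta)=\prod_{j\in S}\psi(\zeta_j)$. Then, for every fixed $v:\Omega\to[-1,1]$,*
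$$\mathbb E_z\big|\mathbb E_y[v(y)\psi_S(z[y])]\big|\le(\nu/B)^{|S|/2}.$$

*Proof.* The expectation $\mathbb E_z[\psi_S(z[y])\psi_S(z[y'])]$ equals $\nu^{|S|}$ if $y$ and $y'$ agree on $S$, and is zero otherwise. The second moment is therefore at most $(\nu/B)^{|S|}$. ∎

**Proposition 4.8.** *Let $D=\lfloor c_1\sqrt{kh}\rfloor$. If $\dim V\le N\le n^{D/6-7}$, then a random table is good with probability at least $1-\beta_0/2$.*

*Proof.* Take $\psi(b)=(b-q)/\sqrt{q(1-q)}$, so that $\nu=1$ and $|\psi|\le\sqrt k$. The functions $\psi_S$ form an orthonormal basis for the product Bernoulli measure. Hence $\mathbb I[\zeta=\zeta']/\Pr[\zeta]=\sum_S\psi_S(\zeta)\psi_S(\zeta')$. Averaging over all $\zeta$ with $s$ ones, and putting $\zeta'=z[y]$, gives
$$P(s)=\sum_{S\subseteq[k]}K_S(s)\,\mathbb E_y\big[w\lambda\,\psi_S(z[y])\big],$$
where $K_S(s)$ is the average of $\psi_S$ over these $\zeta$. We have $|K_S(s)|\le k^{|S|/2}$. Also, $K_S$ is a polynomial of degree at most $|S|$, because a product of $d$ distinct coordinates has average $\binom sd/\binom kd$.

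Let $Q$ be the sum of the terms with $|S|\le D$. Fix an Auerbach basis $(v_i)$ of the space $wV=\{wv:v\in V\}$ in the supremum norm, and set
$$\mathrm{Err}(z)=\sum_i\sum_{|S|>D}k^{|S|/2}\,\big|\mathbb E_y[v_i\,\psi_S(z[y])]\big|.$$
By (5), simultaneously for all $\lambda\in\mathcal K$,
$$|P-Q|\le\|w\lambda\|_\infty\,\mathrm{Err}(z)\le8N\,\mathrm{Err}(z)\max_sP(s).$$
Since $k^{3/2}B^{-1/2}\le n^{-1/3}$, Lemma 4.7 gives
$$\mathbb E_z\mathrm{Err}\le N\sum_{d>D}\big(k^{3/2}B^{-1/2}\big)^d\le Nn^{-D/3}.$$
Thus $8N\,\mathrm{Err}(z)\le e^{-12h}$, except with probability
$$8N^2e^{12h}n^{-D/3}\le8n^{-12.8}\le\beta_0/2.$$
Whenever this bound holds, $z$ is good by Lemma 4.6. ∎

*Proof of Theorem 4.1.* If the conclusion fails for either class of games, then the hypothesis of Lemma 4.2 holds. The cone $\mathcal K$ has at most $m|F|+1$ generators, and $\dim V\le m\dim F+1$. Moreover, $k=\Theta(\ln n/\epsilon)$ and $\sqrt{kh}=\Theta(\ln n/\sqrt\epsilon)$. For small enough $c$, either Proposition 4.5 or Proposition 4.8 applies, contradicting Proposition 4.4. ∎

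*Proof of Theorem 1.1.* The upper bounds follow from Proposition 3.1. For the lower bounds, Theorem 4.1 with parameter $2\epsilon$ gives a local CE of expected gap at least $1.98\epsilon$. ∎

## 5 Welfare Guarantees & Uniqueness of Equilibrium

A family might fail to control the gap and still yield good welfare bounds. In this section we show that such bounds in fact require many more constraints.

### 5.1 Games with prescribed equilibria

We keep the notation for words and tables, with new parameters $k,B,m$. A **letter** is a pair $(j,c)\in[k]\times[B]$, and $j$ is its **block**. A **test** is a function $\ell$ from letters to $[-1,1]$. For a word $y$, we write $\ell(y)=\frac1k\sum_j\ell(j,y_j)$.

Given tests $\ell_1,\dots,\ell_m$ and $n\ge kB+k+m+1$, each player has the following actions:

* the $kB$ letters, and an exit action $*$;
* the $m$ given tests;
* for each block $j_0$, a *guard* test $(j,c)\mapsto1/k-\mathbb I[j=j_0]$;
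* enough copies of the zero test to reach $n$ actions.

Define a symmetric matrix $U$ by

| | letter $b'$ | test $\ell'$ | $*$ |
|---|---|---|---|
| **letter $b$** | $-\mathbb I[b\ne b'\text{ share a block}]$ | $\ell'(b)$ | $0$ |
| **test $\ell$** | $\ell(b')$ | $0$ | $2$ |
| $*$ | $0$ | $2$ | $3$ |

and let $u_1=u_2=(1+U)/4$. In this section, $x^y$ is the profile in which both players use $\frac1k\sum_je_{(j,y_j)}$. For $a\in[m]$, put $\lambda_{f,a}(y)=f_{1a}(x^y)+f_{2a}(x^y)$. This is non-negative for tangent $f$, and does not depend on the values of the tests.

**Lemma 5.1.** *The Nash equilibria of this game are $(*,*)$ and the profiles $x^y$ with $\ell_a(y)\le0$ for all $a\in[m]$. Moreover, for every word $y$ and every tangent $f$,*
$$R_f(x^y)\le\frac14\sum_{a=1}^m\lambda_{f,a}(y)\,\ell_a(y).$$

*Proof.* Consider an equilibrium. If one player puts mass outside the letters, then the other strictly prefers $*$ to every letter, and so uses no letters. Against such a strategy, $*$ is the unique best response. The equilibrium is therefore $(*,*)$.

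Otherwise both players use only letters, so $x_1^TUx_2\le0$. As $*$ yields $0$, equality holds. Each guard then forces its block to have mass at least $1/k$, and hence exactly $1/k$, for both players. Since $x_1^TUx_2=0$, both players use the same single letter in each block. Thus $x=x^y$ for some word $y$.

At $x^y$, the letters in use, the guards, the zero tests and $*$ all have zero regret. The other letters have negative regret, and test $a$ has regret $\ell_a(y)/4$. Both claims follow, using $f_{ib}(x^y)\ge0$ for the unused letters $b$. ∎

### 5.2 Lower bounds

We first construct exponentially many well-separated equilibria. We then destroy one of them by a perturbation which $F$ cannot detect.

**Theorem 5.2.** *For every $\gamma\in(0,1/4]$ there is $c>0$ such that the following holds for all large $n$. If $\dim F\le2^{cn}$, then there is an exact potential game whose Nash equilibria all satisfy $W\ge1-\gamma$, and which has a local CE for $F$ with $\mathbb E_\sigma W\le\gamma$.*

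*Proof.* Let $\alpha=\gamma/2$, $B=\lceil16^{1/\alpha}\rceil$, $m=3$ and $k=\lfloor(n-4)/(B+1)\rfloor$.

Consider the non-zero vectors in $\{1-B,\dots,B-1\}^k$ with at most $(1-\alpha)k$ non-zero entries. Their number is at most $2^k(2B)^{(1-\alpha)k}\le(B/4)^k$. Put $M=\lfloor(B/4)^k\rfloor+1$. A uniform $\omega\in[M]^k$ is orthogonal to any one of these vectors with probability at most $1/M$, so some $\omega$ is orthogonal to none. As $\langle\omega,y\rangle$ takes at most $kBM$ values, some set $\mathcal C=\{y\in\Omega:\langle\omega,y\rangle=b\}$ has
$$|\mathcal C|\ge\frac{B^k}{kBM}\ge\frac{4^k}{2kB}>2^k.$$
By the choice of $\omega$, distinct words of $\mathcal C$ agree in fewer than $\alpha k$ blocks.

Set $\ell_1(j,c)=(\omega_jc-b/k)/(BM)$ and $\ell_2=-\ell_1$. Both tests vanish on $\mathcal C$, and one of them is positive at every other word.

Suppose that $\dim F\le2^k$. The functionals $f\mapsto\lambda_{f,3}(y)$, for $y\in\mathcal C$, are then linearly dependent on the span of $F$. They are non-negative on $F$, so there are $y^*\in\mathcal C$ and $K\ge1$ such that
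$$\lambda_{f,3}(y^*)\le\frac K{|\mathcal C|-1}\sum_{y\in\mathcal C\setminus\{y^*\}}\lambda_{f,3}(y)\qquad\forall f\in F.\tag{7}$$
Let $\delta=\alpha/(2K)$ and $\ell_3(j,c)=\delta-\mathbb I[c\ne y_j^*]$. Then $\ell_3(y^*)=\delta>0$, while $\ell_3\le-1/2$ on the rest of $\mathcal C$. By Lemma 5.1, the equilibria are $(*,*)$ and the profiles $x^y$ with $y\in\mathcal C\setminus\{y^*\}$.

Let $\sigma$ put mass $1-\alpha$ on $x^{y^*}$, and spread mass $\alpha$ uniformly over the other words of $\mathcal C$. By (7), $\mathbb E_\sigma[\lambda_{f,3}\ell_3]\le0$ for all $f\in F$. Hence $\sigma$ is a local CE by Lemma 5.1.

Finally, replace each payoff $u_i$ by
$$\alpha\,u_i(x)+(1-\alpha)\Big(1-\sum_jx_{-i}(j,y^*_j)\Big).$$
The added term depends only on the opponent. The new game is thus an exact potential game, with the same Nash equilibria and the same local CE. Each Nash equilibrium has welfare at least $(1-\alpha)^2\ge1-\gamma$. Since $W(x^{y^*})=\alpha/4$, we have $\mathbb E_\sigma W\le\alpha/4+\alpha\le\gamma$. ∎

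**Remark.** In this game, projected gradient ascent with a common step size is the gradient projection method for the potential. If the step size is constant and small, all of its limit points are stationary [Ber99, §2.3], and hence are Nash equilibria. Thus $\liminf_TW(x^T)\ge1-\gamma$ from every start. Nevertheless, no dual certificate in the cone of $F$ proves a welfare bound greater than $\gamma$.

For a unique equilibrium, we must destroy all the equilibria $x^y$ at once.

**Theorem 5.3.** *There is $c>0$ such that the following holds for all large $n$. If $\dim F\le2^{c\sqrt n}$, then some identical-interest game has a unique Nash equilibrium, which is strict and has welfare $1$, and a local CE for $F$ of welfare $1/4$ which never plays the equilibrium action.*

*Proof.* Let $k=\lfloor\sqrt{n/6}\rfloor$, $B=4k$, $m=k^2$ and $q=1/k$, and suppose that $\dim F\le2^{k/3}$. Let $V$ be the span of $1$ and all the $\lambda_{f,a}$. Its dimension is at most $N=m\dim F+1$, and $4mN^2<2^k$ for large $n$. Take $w$ from Lemma 4.3 with $Y=\Omega$, and an Auerbach basis $(v_i)$ of $wV$ in the supremum norm.

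Draw independent random tables $z_1,\dots,z_m$. Except with probability $B^k(3/4)^m=o(1)$, every word $y$ has $|z_a[y]|=0$ for some $a$. The function given by $\psi(0)=1$ and $\psi(1)=1-k$ has mean zero and variance $k-1$. By Lemma 4.7, with probability at least $1/2$,
$$\sum_{a,i}\big|\mathbb E_y[v_i\,\psi_{[k]}(z_a[y])]\big|\le2mN2^{-k}.$$
Fix tables with both properties.

Suppose that, for some $a$, a non-negative $v\in wV$ vanishes wherever $|z_a[y]|>0$. Then
$$\mathbb E_yv=\mathbb E_y\big[v\,\psi_{[k]}(z_a[y])\big]\le2mN2^{-k}\|v\|_\infty\le4mN^22^{-k}\,\mathbb E_yv,$$
so $v=0$. The set $\{v\in wV:v\ge0,\ \mathbb E_yv=1\}$ is compact. Hence there is $\delta\in(0,1]$ such that
$$\mathbb E_y\big[v(y)\,|z_a[y]|/k\big]\ge\delta\,\mathbb E_yv$$
for every $a$ and every non-negative $v\in wV$.

Use the tests $\ell_a=\delta-z_a$. Every word has a positive test, so $(*,*)$ is the only equilibrium. Let $\sigma(x^y)$ be proportional to $w(y)$. Taking $v=w\lambda_{f,a}$ gives $\mathbb E_\sigma[\lambda_{f,a}\ell_a]\le0$ for all $f\in F$ and $a\in[m]$. Thus $\sigma$ is a local CE by Lemma 5.1. ∎

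### 5.3 An exponential family suffices

**Theorem 5.4.** *For $\gamma\in(0,1/4]$, there is a family of $(1/\gamma)^{O(n)}$ Lipschitz tangent fields with the following properties. In every game, every local CE satisfies $W\ge W_{\min}-\gamma$ almost surely, where $W_{\min}$ is the least welfare of a Nash equilibrium. If the game has a unique Nash equilibrium and it is pure, then it is the only local CE.*

*Proof.* First include the fields $\pm x_{ia}x_{ia'}x_{-i,c}(e_a-e_{a'})$ for each player $i$ and all actions $a,a',c$. Combining their constraints with coefficients $u_i(a,c)-u_i(a',c)$ gives
$$\mathbb E_\sigma\big[x_{ia}x_{ia'}(r_{ia}-r_{ia'})^2\big]=0.$$
Thus, almost surely, each player is indifferent between the actions in their support.

Next take a $\gamma/4$-net of $X$ in the $\ell_1$ norm, of size at most $(1+16/\gamma)^{2n}$. A *cutoff* is either the constant $1$, or a function $(\gamma/2-\|x-p\|_1)_+$ with $p$ in the net. Include the fields
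$$\chi(x)\prod_{b\in S_1}x_{1b}\prod_{c\in S_2}x_{2c}\cdot(e_a-x_i)\tag{8}$$
for all cutoffs $\chi$, action sets $S_1,S_2$, players $i$ and actions $a$. The family has the stated size.

Fix a cutoff with $\sigma(\chi>0)>0$. Among the support pairs occurring with positive probability on $\{\chi>0\}$, let $(S_1,S_2)$ be maximal under inclusion. Reweight $\sigma$ by the scalar factor in (8), and normalise. The resulting distribution is concentrated on profiles with supports exactly $(S_1,S_2)$, at which both players are indifferent on their supports.

On this convex set, $W$ and all the $r_{ia}$ are affine. The constraints (8) therefore show that the mean $\bar x$ of the reweighted distribution is a Nash equilibrium. Its supports are $(S_1,S_2)$, and $W(\bar x)$ is an average of values of $W$ on $\{\chi>0\}$.

Suppose that $W<W_{\min}-\gamma$ with positive probability. As $W$ is $1$-Lipschitz in $\ell_1$, some cutoff has $\sigma(\chi>0)>0$ and $W<W_{\min}$ throughout $\{\chi>0\}$. Then $W(\bar x)<W_{\min}$, a contradiction.

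For the last claim, take $\chi=1$. Every maximal support pair of $\sigma$ must then be that of the unique pure equilibrium. ∎

## 6 Further Directions

### Unique equilibria

For games whose only Nash equilibrium is pure, Theorems 5.3 and 5.4 place the dimension needed to exclude all other local CE between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$.

*Is dimension $2^{\Omega(n)}$ necessary for these games?*

### Coarse families

Our lower bounds apply to tangent gradient fields, and so to the corresponding local coarse correlated equilibria. Our upper bounds use fields which need not be gradients.

*For potential games, can the upper bounds in Theorems 1.1 and 5.4 be attained by tangent gradient fields alone?*

## References

[AB25] M. Ş. Ahunbay, M. Bichler. Semicoarse correlated equilibria and LP-based guarantees for gradient dynamics in normal-form games. arXiv:2502.20466.

[Ahu24] M. Ş. Ahunbay. First-order (coarse) correlated equilibria in non-concave games. arXiv, 2024 (revised version).

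[Bar98] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.

[BCWZ99] H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. FOCS 1999.

[BE95] P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[Ber99] D. Bertsekas. *Nonlinear Programming*, 2nd ed. Athena Scientific, 1999.

[BvN50] G. W. Brown, J. von Neumann. Solutions of games by differential equations. *Contributions to the Theory of Games I*, 1950.

[C+25] Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, W. Zheng. Proximal regret and proximal correlated equilibria. arXiv:2511.01852.

[CR92] D. Coppersmith, T. J. Rivlin. The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.*, 1992.

[CS08] V. Conitzer, T. Sandholm. New complexity results about Nash equilibria. *Games Econ. Behav.*, 2008.

[DKT21] I. Diakonikolas, D. Kane, C. Tzamos. Forster decomposition and learning halfspaces with noise. NeurIPS 2021.

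[For02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.

[Gol26] N. Golowich. The fine-grained complexity of approximate Nash equilibrium and free games. arXiv:2609.07136.

[HNW16] A. Harrow, A. Natarajan, X. Wu. Tight SoS-degree bounds for approximate Nash equilibria. CCC 2016.

[KL26] P. Kothari, A. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

[KM18] P. Kothari, R. Mehta. Sum-of-squares meets Nash: optimal lower bounds for finding any equilibrium. arXiv:1806.09426.

[KMR17] P. Kothari, R. Meka, P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. STOC 2017.

[LMM03] R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. EC 2003.

[LRS15] J. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. STOC 2015.

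[Raz03] A. Razborov. Quantum communication complexity of symmetric predicates. *Izv. Math.*, 2003.

[RS10] A. Razborov, A. Sherstov. The sign-rank of AC⁰. *SIAM J. Comput.*, 2010.

[Rub16] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS 2016.

[SFJ26] A. Soleymani, G. Farina, P. Jaillet. Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466.

[She11] A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.

[Z+25] B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, T. Sandholm. Expected variational inequalities. arXiv:2502.18605.
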